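\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathcal{T}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}

\title{Decomposition of Differential Games: An Elementary Proof of the Lower Envelope Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the criteria of Festa and Vinter under which the lower envelope of finitely many continuous viscosity solutions of a first order equation is again a solution. As in their work, the Hamiltonian is continuous but need not be convex, and the solutions are Lipschitz near points where the minimum is attained more than once; the more general criterion is also necessary when they are $C^1$ near those points. The original proof rests on the Max Rule of nonsmooth analysis. Ours uses no subdifferential calculus: we maximize the lower envelope of the sup-convolutions, less a small multiple of the norm, and project the maximizer onto the convex hull of its proximal points.
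\end{abstract}

\section{Introduction}

We consider zero-sum differential games in which two players, with controls $a(t)\in A$ and $b(t)\in B$, steer a state $x(t)\in\R^n$ according to
$$
\dot x(t)=f(x(t),a(t),b(t))\ \mbox{ a.e.},\qquad x(0)=x_0 .
$$
Play stops at the first time $\tau$ at which the state meets a closed target $\T$. The $a$-player maximizes, and the $b$-player minimizes, the pay-off
$$
\int_0^\tau e^{-\delta t}\,l(x(t),a(t),b(t))\,dt .
$$
Let $u$ be the value when the $a$-player uses non-anticipative strategies. Under suitable hypotheses (see \cite{BCD97}), $u$ is the unique viscosity solution of the Hamilton--Jacobi--Isaacs equation $F(x,u,Du)=0$ off $\T$ that vanishes on $\T$, where
$$
F(x,u,p)=\delta u+\sup_{b\in B}\,\inf_{a\in A}\,\{-p\cdot f(x,a,b)-l(x,a,b)\}.
$$

Suppose that $\T=\T_1\cup\dots\cup\T_m$, and let $u_j$ be the value of the game with target $\T_j$. The game decomposes if $u=\min_j u_j$. Granted uniqueness, the issue is whether $\min_j u_j$ solves the equation. Festa and Vinter \cite[Prop.~2.2]{FV14} (see also \cite{FV13}, and the journal version \cite{FV16}) gave two sufficient conditions, (C) and (E), for continuous $F$ and for $u_j$'s that are Lipschitz near points where the minimum is attained more than once. Our purpose is to give a simpler proof of their proposition, in full.

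The only difficult step is to write a supergradient of $\min_j u_j$ as a convex combination of limiting supergradients of the minimizing $u_j$'s. In \cite{FV14} this is obtained by quoting the Max Rule \cite[Thm.~5.5.2]{V00}. The textbook treatments known to us derive that rule from further calculus results, such as a nonsmooth chain rule or an intersection rule for normal cones \cite{M06,V00}. For versions covering infinite families, see \cite{LT12,MN13,PA19}. The closest direct argument we know is that of Bertucci and Lions \cite[Thm.~4.1]{BL26}, for two subsolutions and a convex Hamiltonian. (They work on a space of measures, and remark that the method also applies in finite dimensions.) They build a test function from the given supergradient, double the variables, and replace the minimum by a smooth approximation whose derivatives supply the weights. The penalization and the smoothing are then removed in the limit.

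We also give each $u_j$ a variable of its own. But we construct no smooth test function, leave the minimum unsmoothed, and choose the penalty parameter explicitly. The weights are simply the coefficients of the point of a polytope nearest to a given point. Apart from compactness, the one fact used is that the projection onto a convex set makes an obtuse or right angle.

The ingredients are classical. Sup-convolution is a standard tool for viscosity solutions \cite{LL86,BCD97}. The observation that projecting a point onto the convex hull of a set brings it closer to every point of the set goes back to Fej\'er \cite{F22}. In infinitesimal form it gives the steepest descent direction of minimax theory \cite{DM74}. Neither the proposition nor the Max Rule is new; our contribution is the proof, which appears in Section~2. Section~3 shows by example that neither the difficult step nor the Lipschitz hypothesis can be dispensed with.

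\section{The Lower Envelope of Finitely Many Viscosity Solutions}

Let $F:\R^n\times\R\times\R^n\to\R$ be any function, and consider the equation
\begin{equation}\label{pde}
F(x,u(x),Du(x))=0 .
\end{equation}
For $u$ continuous near $x$, the Fr\'echet superdifferential $D^+u(x)$ consists of the vectors $p$ such that
$$
u(x+y)\le u(x)+p\cdot y+o(|y|)\quad\mbox{as } y\to0 ,
$$
and $D^-u(x):=-D^+(-u)(x)$. The limiting superdifferential $\partial^Lu(x)$ consists of all limits of sequences $p_i\in D^+u(x_i)$ with $x_i\to x$. A `convex combination' on a finite index set is a family of numbers $\lambda_j\ge0$ with sum $1$.

\begin{definition}
A continuous function $u$ on an open set is a (continuous viscosity) subsolution of \eqref{pde} if $F(x,u(x),p)\le0$ for all $x$ in the set and all $p\in D^+u(x)$. It is a supersolution if $F(x,u(x),p)\ge0$ for all $x$ in the set and all $p\in D^-u(x)$, and a solution if it is both.
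\end{definition}

\begin{proposition}[Festa and Vinter]\label{main}
Let $\T_1,\dots,\T_m\subset\R^n$ be closed, and let $u_j:\R^n\setminus\T_j\to\R$, $j=1,\dots,m$. On $\Omega:=\R^n\setminus\bigcup_j\T_j$ put
$$
\bar u(x):=\min_j u_j(x),\qquad I(x):=\{j\,|\,u_j(x)=\bar u(x)\},
$$
and let $\Sigma$ be the set of $x\in\Omega$ for which $I(x)$ has more than one element.
\begin{itemize}
\item[(a):] If each $u_j$ is a supersolution of \eqref{pde} on its domain, then $\bar u$ is a supersolution on $\Omega$.
\item[(b):] Let each $u_j$ be a subsolution of \eqref{pde} on its domain, let $F$ be continuous, and let $u_j$ be Lipschitz near $x$ whenever $x\in\Sigma$ and $j\in I(x)$. Consider the following conditions, each required for all $x\in\Sigma$, all choices of $p_j\in\partial^Lu_j(x)$, $j\in I(x)$, and all convex combinations $\{\lambda_j\}$ on $I(x)$:
\begin{align*}
\mbox{(C):}\quad &F\Big(x,\bar u(x),\sum_{j\in I(x)}\lambda_jp_j\Big)\le\sum_{j\in I(x)}\lambda_jF(x,u_j(x),p_j),\\
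\mbox{(E):}\quad &F\Big(x,\bar u(x),\sum_{j\in I(x)}\lambda_jp_j\Big)\le0 .
\end{align*}
\begin{itemize}
\item[(i):] If (E) holds, then $\bar u$ is a subsolution on $\Omega$.
\item[(ii):] If $\bar u$ is a subsolution on $\Omega$, and $u_j$ is $C^1$ near $x$ whenever $x\in\Sigma$ and $j\in I(x)$, then (E) holds.
\item[(iii):] (C) implies (E).
\end{itemize}
\end{itemize}
\end{proposition}

\noindent{\bf Comments.}

(i): This is \cite[Prop.~2.2]{FV14}, where the continuous function called $H$ is to be read as $F$. The arguments below for (a), (b)(ii) and (b)(iii) are essentially those of \cite{FV14}, and are included for completeness. The simplification is in (b)(i).

(ii): The idea is that the sup-convolutions of the $u_j$'s are supported from below by concave paraboloids of the same shape. Moving to the nearest point of the convex hull of their centres raises all these paraboloids at once. So a maximizer of the lower envelope lies in that hull, and remains close to it when a small multiple of the norm is subtracted from the envelope.

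\medskip
\noindent{\bf Proof of Prop.~\ref{main}.} In both (a) and (b) the $u_j$'s are continuous. Hence $\bar u$ is continuous, and it coincides with $\min_{j\in I(x)}u_j$ near any given $x\in\Omega$.

\medskip
\noindent(a): Let $p\in D^-\bar u(x)$ and $j\in I(x)$. Since $u_j\ge\bar u$, with equality at $x$, we have $p\in D^-u_j(x)$. So $F(x,\bar u(x),p)=F(x,u_j(x),p)\ge0$.

\medskip
\noindent(b)(i): Let $p\in D^+\bar u(x)$. If $x\notin\Sigma$, then $\bar u$ equals a single $u_j$ near $x$, and so $F(x,\bar u(x),p)\le0$. Let then $x\in\Sigma$, and let $j$ range over $I(x)$. In view of (E), it suffices to find a convex combination $\{\lambda_j\}$ and vectors $p_j$ with
\begin{equation}\label{rep}
p=\sum_j\lambda_jp_j,\qquad p_j\in\partial^Lu_j(x).
\end{equation}

The functions $v_j(y):=u_j(x+y)-u_j(x)-p\cdot y$ vanish at $0$ and have a common Lipschitz constant $L>0$ near $0$. Fix $\varepsilon>0$. Since $p\in D^+\bar u(x)$, there is a closed ball $\B$, with centre $0$ and radius $r\in(0,\varepsilon]$, on which the $v_j$'s are $L$-Lipschitz and
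\begin{equation}\label{small}
\min_jv_j(y)\le\varepsilon|y| .
\end{equation}
Take $k>(L+L^2/\varepsilon)/r$ and define continuous functions on $\B$ by
$$
w_j(y):=\max_{z\in\B}\,\{v_j(z)-k|z-y|^2\},\qquad W(y):=\min_jw_j(y)-2\varepsilon|y| .
$$
Let $\bar y$ maximize $W$ over $\B$, let $z_j$ attain the maximum defining $w_j(\bar y)$ (a `proximal point' of $\bar y$), and put $q_j:=2k(z_j-\bar y)$.

\smallskip
\emph{The $q_j$'s are bounded supergradients.} Since $w_j\ge v_j$,
$$
k|z_j-\bar y|^2\le v_j(z_j)-v_j(\bar y)\le L|z_j-\bar y| .
$$
Thus $|z_j-\bar y|\le L/k$, and $w_j(\bar y)\le v_j(z_j)\le v_j(\bar y)+L^2/k$. By \eqref{small},
$$
0\le W(0)\le W(\bar y)\le L^2/k-\varepsilon|\bar y| .
$$
Hence $|z_j|\le(L+L^2/\varepsilon)/k<r$. So $z_j$ is an interior maximizer of $v_j-k|\cdot-\bar y|^2$, which gives $q_j\in D^+v_j(z_j)$. We have shown that
\begin{equation}\label{grad}
p+q_j\in D^+u_j(x+z_j),\qquad |z_j|\le\varepsilon,\qquad |q_j|\le2L .
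\end{equation}

\emph{A convex combination of the $q_j$'s is small.} Let $y'=\sum_j\lambda_jz_j\in\B$ be the point of the convex hull of the $z_j$'s nearest to $\bar y$, and let $d:=|y'-\bar y|$. Then $(z_j-y')\cdot(y'-\bar y)\ge0$, so $|z_j-\bar y|^2\ge|z_j-y'|^2+d^2$. It follows that, for every $j$,
$$
w_j(y')\ge v_j(z_j)-k|z_j-y'|^2\ge w_j(\bar y)+kd^2 .
$$
Therefore $0\ge W(y')-W(\bar y)\ge kd^2-2\varepsilon d$, and
\begin{equation}\label{comb}
\Big|\sum_j\lambda_jq_j\Big|=2kd\le4\varepsilon .
\end{equation}

Now let $\varepsilon\to0$ along a sequence for which the bounded quantities $\lambda_j$ and $p+q_j$ converge. By \eqref{grad} and \eqref{comb}, their limits satisfy \eqref{rep}.

\medskip
\noindent(b)(ii): Let $x\in\Sigma$, and let $\{\lambda_j\}$ be a convex combination on $I(x)$. For $j\in I(x)$, the $C^1$ hypothesis gives $\partial^Lu_j(x)=\{\nabla u_j(x)\}$. Since $\bar u\le\sum_j\lambda_ju_j$, with equality at $x$, the vector $\sum_j\lambda_j\nabla u_j(x)$ belongs to $D^+\bar u(x)$. The subsolution inequality for this vector is (E).

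\medskip
\noindent(b)(iii): As $F$ and $u_j$ are continuous, the inequality $F(x,u_j(x),p_j)\le0$ passes from supergradients to limiting supergradients. The right side of (C) is therefore nonpositive, and (E) follows. \qed

\section{Two Examples}

In this section the sets $\T_j$ are empty.

\subsection{A Hamiltonian That Encodes the Max Rule}

One might hope to prove (b)(i) without establishing \eqref{rep}. But \eqref{rep} is itself an instance of (b)(i). Let $u_1,\dots,u_m$ be any Lipschitz functions on $\R^n$. The sets $\partial^Lu_j(x)$ are uniformly bounded and have closed graph. They are also nonempty: maximize $u_j-k|\cdot-x|^2$ and let $k\to\infty$. Hence
$$
K:=\Big\{\Big(x,\sum_{j=1}^m\lambda_jp_j\Big)\ \Big|\ x\in\R^n,\ p_j\in\partial^Lu_j(x),\ \lambda_j\ge0,\ \sum_{j=1}^m\lambda_j=1\Big\}
$$
is closed. For the continuous function $F(x,u,p):=\mathrm{dist}((x,p),K)$, each $u_j$ is a subsolution and (E) holds. At a point $x$ where the $u_j$'s all agree, the conclusion of (b)(i) says exactly that every $p\in D^+\bar u(x)$ has the form \eqref{rep}.

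\subsection{An Envelope of Non-Lipschitz Solutions}

The Lipschitz hypothesis cannot be deleted from (b)(i). Take $n=1$ and
$$
u_1(x)=x^{1/3},\qquad u_2(x)=-x^{1/3},\qquad F(x,u,p)=1-3|x|^{2/3}|p| ,
$$
with real cube roots. Both functions solve \eqref{pde} classically for $x\ne0$, and the sets $D^\pm u_j(0)$ are empty, so both are viscosity solutions on $\R$. Here $\Sigma=\{0\}$ and $\partial^Lu_j(0)=\emptyset$, so (C) and (E) hold vacuously. However $\bar u(x)=-|x|^{1/3}$ is not a subsolution, because $0\in D^+\bar u(0)$ and $F(0,0,0)=1$.

\end{document}
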